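# Mendelson's small ball method without independence, and low rank matrix recovery from adaptive measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—We extend Mendelson's small ball method from independent samples to arbitrary adapted sequences. The small ball probability is taken conditionally on the past, and the mean empirical width is maximized over adaptive choices among the admissible conditional laws. With these two changes the usual lower bound holds for every bounded set, up to absolute constants. No mixing, density or tail condition is added, and no logarithm is lost. An example shows that the ordinary width is not enough.**

**As the main application, we show that nuclear norm minimization stably recovers all $n_1\times n_2$ matrices of rank $r$, with high probability, from $m\ge Cr\max\{n_1,n_2\}$ measurements, where each measurement matrix $A_j$ may depend on the earlier ones and on their outcomes. We assume a conditional small ball bound, and a bound on the conditional second moments of $x^*A_jy$ for unit vectors $x,y$. Both need only hold on average over $j$, and $C$ depends on them. This covers martingale difference entries with unit conditional variances and bounded conditional fourth moments, as well as rank one measurements from adaptively chosen 4-designs. We also treat a single trajectory of a unitary random walk with a spectral gap, and sparse recovery when logarithmically many conditional moments have subgaussian growth.**

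## I. Low rank matrix recovery from dependent measurements

Let $\mathbb M$ be either $\mathbb R^{n_1\times n_2}$ or the real vector space $\mathcal H_n$ of complex Hermitian matrices. In the second case $n_1=n_2=n$, and in general $n=\max\{n_1,n_2\}$. An unknown $X\in\mathbb M$ is observed through

$$b=\mathcal A(X)+\zeta,\qquad \mathcal A(X)=(\langle A_j,X\rangle)_{j=1}^m,\qquad \|\zeta\|_2\le\eta, \tag{1}$$

where $A_j\in\mathbb M$ and $\langle A,X\rangle=\operatorname{tr}(AX^*)$. It is estimated by a solution $\hat X$ of

$$\min_{Z\in\mathbb M}\|Z\|_1\quad\text{subject to }\|\mathcal A(Z)-b\|_2\le\eta, \tag{2}$$

where $\|\cdot\|_1$ is the nuclear norm. Fix $1\le r\le\min\{n_1,n_2\}$ and $0<\rho<1$. We say that $\mathcal A$ gives *$(r,\rho,\tau)$-recovery* if, for all $X,\zeta,\eta$ as in (1), every solution of (2) satisfies

$$\|X-\hat X\|_2\le\frac{2(1+\rho)^2}{(1-\rho)\sqrt r}\sum_{i>r}\sigma_i(X)+\frac{2(3+\rho)}{1-\rho}\,\tau\eta. \tag{3}$$

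Kabanava, Rauhut and Terstiege [1] obtained (3), with $\tau$ of order $m^{-1/2}$, in three scenarios (see also [2], [3]). Order $rn$ measurements suffice for independent entries with four moments and for Gaussian rank one matrices, and order $rn\log n$ suffice for 4-designs. Their tool is the small ball method of Mendelson and Koltchinskii [4], [5], in the form given by Tropp [6]. Recent work treats 3-designs [7] and reaches order $rn$ for heavy-tailed rank one measurements [8].

All these results take $A_1,\dots,A_m$ to be independent. This excludes an experimenter who uses earlier outcomes to choose the next ensemble, a device whose calibration depends on its history, and settings produced by one evolving system. The assumption is built into the method. Its proof combines the bounded differences inequality, symmetrization and the contraction principle, and each of these steps uses independence.

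We give a different proof that does not use independence, and then apply it to matrix recovery.

### A. Notation

For matrices, $\|\cdot\|_p$ is the Schatten $p$-norm and $\sigma_1\ge\sigma_2\ge\dots$ are the singular values. For a measure $P$ we write $Pf=\int f\,dP$. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise.

Random sequences are adapted to a filtration $\mathcal F_0\subset\dots\subset\mathcal F_m$, which may also contain outcomes and other side information. The conditional law of the $j$-th term given $\mathcal F_{j-1}$ is denoted by $P_j$. Finally, let

$$T_{\rho,r}=\Big\{Y\in\mathbb M:\ \|Y\|_2=1,\ \Big(\sum_{i\le r}\sigma_i(Y)^2\Big)^{1/2}>\frac{\rho}{\sqrt r}\sum_{i>r}\sigma_i(Y)\Big\}.$$

Every $Y\in T_{\rho,r}$ satisfies $\|Y\|_1\le B:=2\sqrt r/\rho$.

## II. Main results

### A. The small ball method for adapted sequences

Let $E\subset\mathbb R^N$ be nonempty and bounded, and let $\mathcal P$ be a nonempty family of probability measures on $\mathbb R^N$.

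**Definition 1.** A *$\mathcal P$-walk* is an adapted sequence $(z_j,\varepsilon_j)_{j\le m}$, on any filtered probability space, with the following property. Conditionally on the past, $z_j$ has a law in $\mathcal P$ and $\varepsilon_j$ is a Rademacher variable independent of $z_j$. The law of $z_j$ may depend on the whole past, including the earlier signs. Put

$$W_m(E,\mathcal P)=\sup_{\mathcal P\text{-walks}}\ \mathbb E\sup_{u\in E}\Big|\frac1{\sqrt m}\sum_{j=1}^m\varepsilon_j\langle z_j,u\rangle\Big|,$$

$$Q_\xi(E,\mathcal P)=\inf_{P\in\mathcal P}\ \inf_{u\in E}P\{a:|\langle a,u\rangle|\ge\xi\}.$$

If $\mathcal P$ consists of one law and $E=-E$, these are the usual mean empirical width and small ball probability. In general, $W_m$ is a version of the sequential Rademacher complexity for constrained adversaries of Rakhlin, Sridharan and Tewari [9].

**Theorem 2.** *Let $\phi_1,\dots,\phi_m$ be an adapted sequence in $\mathbb R^N$ with $P_j\in\mathcal P$ almost surely. Let $\xi>0$, $t\ge0$ and $0<\theta\le1$, and write $W=W_m(E,\mathcal P)$ and $Q=Q_\xi(E,\mathcal P)$. With probability at least $1-2e^{-t}$, every $u\in E$ satisfies*

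$$\sum_{j=1}^m\min\{\langle\phi_j,u\rangle^2,\xi^2\}\ge(1-\theta)\sum_{j=1}^mP_j\min\{\langle\cdot,u\rangle^2,\xi^2\}-\frac{66}{\theta}\big(\xi\sqrt m\,W+\xi^2t\big). \tag{4}$$

*In particular, with probability at least $1-2e^{-t}$,*

$$\inf_{u\in E}\Big(\sum_{j=1}^m\langle\phi_j,u\rangle^2\Big)^{1/2}\ge\frac12\xi\sqrt m\,Q-132\,W-\frac{132\,\xi t}{\sqrt m}. \tag{5}$$

*If $Q>0$ and $\sqrt m\ge1056\,W/(\xi Q)$, then this infimum is at least $\frac12\xi\sqrt{Qm}$ with probability at least $1-2e^{-Qm/1056}$.*

For independent identically distributed vectors, (5) is the inequality of [6], quoted as [1, Theorem 9], up to constants.

Earlier lower bounds for dependent data need additional structure.

- Simchowitz, Mania, Tu, Jordan and Recht [10] introduced a martingale small ball condition. They use a net of the whole space, so $m$ must exceed the ambient dimension, which is $n_1n_2$ in our application.
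- The results of [11], [12] use mixing coefficients, and those of [13] use subgaussian tails.
- The closest result known to us is the norm comparison of Block, Rakhlin and Shetty [14]. It resembles (4), but all conditional laws must have bounded densities with respect to one fixed measure. In Theorem 2 they may be mutually singular, as different finite designs typically are.
- The sequential contraction inequality of [15] concerns the worst case over all sequences of sample points, and it costs a factor $\log^{3/2}m$.

The width in Theorem 2 has to account for adaptivity.

**Proposition 3.** *For every $m$ there are $E$ and $\mathcal P$ with $Q_1(E,\mathcal P)=1/2$ and the following properties. Every adapted sequence with conditional laws in $\mathcal P$ satisfies*

$$\mathbb E\sup_{u\in E}\Big|\frac1{\sqrt m}\sum_j\varepsilon_j\langle\phi_j,u\rangle\Big|\le6$$

*when the Rademacher sequence $(\varepsilon_j)$ is independent of all the $\phi_j$. Yet for one such sequence, almost surely some $u\in E$ is orthogonal to all of $\phi_1,\dots,\phi_m$.*

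**Remark 4.** The constants in Theorem 2 do not depend on $N$. It therefore applies to any finite class of functions $f$, through the embedding $x\mapsto(f(x))_f$, and then to countable classes by a monotone limit.

The proof also covers block conditions like those of [10]. Suppose that step $j$ produces $k$ vectors, and let $P_j$ be the average of their conditional laws given $\mathcal F_{j-1}$. Then (4) holds with the $j$-th term on the left replaced by its average over the block.

### B. Measurement matrices with two conditional moments

For an adapted sequence $A_1,\dots,A_m$ in $\mathbb M$, define the random variables

$$K_j^2=\sup_{\|x\|_2=\|y\|_2=1}\int|x^*Ay|^2\,dP_j(A).$$

The vectors $x,y$ are real or complex according to $\mathbb M$.

**Theorem 5.** *Let $A_1,\dots,A_m$ be any adapted sequence in $\mathbb M$. Let $K,\xi>0$ and $0<Q\le1$, and suppose that*

$$m\ge C\Big(\frac{K}{\rho\,\xi\,Q}\Big)^2rn.$$

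*Then the following implication holds with probability at least $1-2e^{-cQm}$. If*

$$\frac1m\sum_{j=1}^mK_j^2\le K^2\qquad\text{and}\qquad\inf_{Y\in T_{\rho,r}}\frac1m\sum_{j=1}^mP_j\{A:|\langle A,Y\rangle|\ge\xi\}\ge Q, \tag{6}$$

*then $\|\mathcal A(Y)\|_2\ge\frac12\xi\sqrt{Qm}$ for all $Y\in T_{\rho,r}$, and $\mathcal A$ gives $(r,\rho,\tau)$-recovery with $\tau=2/(\xi\sqrt{Qm})$.*

The order $rn$ is optimal by a dimension count. No independence is assumed, either between the matrices or among their entries. The conclusion is uniform in $X$, so the earlier outcomes $b_1,\dots,b_{j-1}$ may be used to choose the law of $A_j$.

### C. Martingale entries and rank one measurements

Let $\Pi_p$ be the projection onto the symmetric subspace of $(\mathbb C^n)^{\otimes p}$, and let $N_p=\binom{n+p-1}{p}$ be its rank. As in [1], the law of a random unit vector $w\in\mathbb C^n$ is a *4-design of accuracy $\delta$* if

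$$\big\|\mathbb E(ww^*)^{\otimes4}-\Pi_4/N_4\big\|_\infty\le\delta/N_4.$$

Exact designs have $\delta=0$. Each scenario of [1] has an adaptive version with the optimal number of measurements.

**Theorem 6.** *Assume one of the following.*

*(a) The real entries of $A_1$, then those of $A_2$, and so on, are revealed one at a time in a fixed order. Conditionally on the past, each entry has mean zero, variance one and fourth moment at most $\Lambda$.*

*(b) $A_j=a_ja_j^*$, where conditionally on $\mathcal F_{j-1}$ the vector $a_j$ is circular complex Gaussian, with a covariance $\Sigma_j$ satisfying $I\preceq\Sigma_j\preceq\Lambda I$.*

*(c) $A_j=\sqrt{n(n+1)}\,w_jw_j^*$, where the conditional law of $w_j$ given $\mathcal F_{j-1}$ is a 4-design of accuracy $\rho^4/(16r^2)$.*

*If $m\ge C\rho^{-2}rn$, then $\mathcal A$ gives $(r,\rho,C/\sqrt m)$-recovery with probability at least $1-2e^{-cm}$. The constants depend only on $\Lambda$ in (a) and (b), and they are absolute in (c).*

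The next result concerns an apparatus that is never reset. Each measurement vector arises from the previous one by a single random operation. A random unitary matrix $G$ has *gap* $\gamma\in(0,1]$ if the map $Z\mapsto\mathbb E\,G^{\otimes4}Z(G^*)^{\otimes4}$ differs from its Haar counterpart by at most $1-\gamma$, in the operator norm induced by $\|\cdot\|_2$.

**Theorem 7.** *Let $G_1,G_2,\dots$ be independent copies of a random unitary matrix with gap $\gamma$. Fix a unit vector $w_0$, and put $w_j=G_jw_{j-1}$ and $A_j=\sqrt{n(n+1)}\,w_jw_j^*$. Let $k=\lceil\gamma^{-1}\log(16n^6/\rho^4)\rceil$. If $m\ge C\rho^{-2}krn$, then $\mathcal A$ gives $(r,\rho,C/\sqrt m)$-recovery with probability at least $1-4e^{-cm/k}$.*

Only moments of low order have to approach equilibrium. If $G$ takes finitely many values, the conditional law of $w_{j+k}$ is singular to the uniform distribution for every $k$.

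### D. Sparse vectors

Theorem 1 of [1] is a matrix counterpart of a result of Lecué and Mendelson [16] on sparse vectors (see also [17]). For subgaussian moment growth, that result also extends to adapted sequences.

**Theorem 8.** *Let $1\le r\le N$, and let the rows of $\Phi\in\mathbb R^{m\times N}$ form an adapted sequence. Suppose that almost surely, for all $j$,*

- *$P_j\{a:|\langle a,u\rangle|\ge\xi\}\ge Q>0$ for all unit vectors $u$;*
- *$\int a_i^{2l}\,dP_j(a)\le K^{2l}(2l-1)!!$ for all $i$ and all integers $1\le l\le\lceil\log(eN/r)\rceil$.*

*If $m\ge C(K/(\rho\xi Q))^2\,r\log(eN/r)$, then with probability at least $1-2e^{-cQm}$,*

$$\|x_S\|_2\le\frac{\rho}{\sqrt r}\|x_{S^c}\|_1+\frac{2}{\xi\sqrt{Qm}}\|\Phi x\|_2\qquad\text{for all }x\in\mathbb R^N\text{ and }|S|\le r.$$

This is the robust null space property, which yields stable recovery by $\ell_1$-minimization [18, Theorem 4.22].

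## III. Proofs

The passage from a lower bound to recovery is known.

**Theorem 9** ([1, Theorem 8 and (9), (10)]; see also [2])**.** *If $\|\mathcal A(Y)\|_2\ge1/\tau$ for all $Y\in T_{\rho,r}$, then $\mathcal A$ gives $(r,\rho,\tau)$-recovery.*

To prove lower bounds, we run an auxiliary random walk alongside the data. Its position before step $j$ defines a function on $\mathbb R^N$. This function is chosen before the $j$-th sample, so scalar martingale inequalities apply to it. For any $u\in E$, we can then bias the signs of the walk so that these functions approximate $\langle\cdot,u\rangle$. The entropy cost of the bias is a fraction of the progress it produces, so it can be absorbed.

Several ingredients come from elsewhere. Predicting with the discrete gradient of a potential is standard in online learning [19], [20]. Representing a class by the runs of an online algorithm appears in [21]. Obtaining uniformity by a change of measure is the PAC-Bayesian argument, which Oliveira [22] used for smallest eigenvalues.

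### A. A lower bound from potentials

Let $\mu_1,\dots,\mu_m$ be adapted random probability measures on $\mathbb R^N$, and let $P_j=\mathbb E[\mu_j\mid\mathcal F_{j-1}]$. The main case is the point mass $\mu_j=\delta_{\phi_j}$. Empirical measures of blocks give the block version in Remark 4.

Fix $\xi>0$ and deterministic Borel functions $U_0,\dots,U_m:\mathbb R^N\to\mathbb R$ such that

$$U_m(s)\ge\langle s,u\rangle\qquad\text{for all }s\in\mathbb R^N,\ u\in E. \tag{7}$$

Define

$$c_j(s,a)=\frac{U_j(s+a)-U_j(s-a)}2,\qquad D_j(s,a)=\frac{U_j(s+a)+U_j(s-a)}2-U_j(s),$$

and let $d_j=\min\{\max\{D_j,0\},\xi\}$. Put

$$R=U_0(0)+\sum_{j=1}^m\sup_{s\in\mathbb R^N}\big[P_jd_j(s,\cdot)+U_j(s)-U_{j-1}(s)\big]. \tag{8}$$

This quantity may be random or infinite. Taking $s=0$ shows that $R\ge U_m(0)\ge0$.

**Proposition 10.** *Let $t\ge0$ and $0<\theta\le1$, and write $f_u=\min\{\langle\cdot,u\rangle^2,\xi^2\}$. On an event of probability at least $1-2e^{-t}$, every $u\in E$ satisfies*

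$$\sum_j\mu_jf_u\ge(1-\theta)\sum_jP_jf_u-\frac{66}\theta(\xi R+\xi^2t).$$

*Proof.* Dividing $E$ and all $U_j$ by $\xi$, we may assume $\xi=1$. Let $\psi(y)=\max\{-1,\min\{y,1\}\}$, so that $f_u=\psi(\langle\cdot,u\rangle)^2$.

*Step 1: the auxiliary walk.* Given the data $\mathcal F_m$, let $\pi$ be the law of independent variables $z_1,\varepsilon_1,\dots,z_m,\varepsilon_m$, where the $\varepsilon_j$ are Rademacher and

$$z_j\sim\kappa_j:=\tfrac12\delta_0+\tfrac14\mu_j+\tfrac14P_j.$$

Starting from $s_0=0$, set

$$\chi_j=\mathbf 1\{D_j(s_{j-1},z_j)\le1\},\qquad s_j=s_{j-1}+\chi_j\varepsilon_jz_j.$$

From now on we suppress the argument $s_{j-1}$ in $c_j$, $D_j$ and $d_j$. The definitions give

$$U_j(s_j)=U_j(s_{j-1})+\chi_jD_j(z_j)+\chi_j\varepsilon_jc_j(z_j),\qquad \chi_jD_j(z_j)+(1-\chi_j)\le d_j(z_j).$$

For $u\in E$ put $y_j(a)=\langle a,u\rangle-c_j(a)$. We sum over $j$ and use (7) and (8). For every realization this gives

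$$\sum_j\chi_j\varepsilon_jy_j(z_j)+\sum_j(1-\chi_j)\le R+L_1,\qquad L_1:=\sum_j\big(d_j(z_j)-P_jd_j\big). \tag{9}$$

*Step 2: an event that does not depend on $u$.* Let $q_j(a)=\psi(c_j(a))^2$ and

$$L_2=\sum_j\big((1-e^{-\theta})P_jq_j-\theta\mu_jq_j\big).$$

We claim that

$$\mathbb E\,\mathbb E_\pi e^{L_1}\le1,\qquad\mathbb E\,\mathbb E_\pi e^{L_2}\le1. \tag{10}$$

Realize $z_j$ as a measurable function of $\kappa_j$ and a uniform random variable. Take these uniform variables and the signs to be independent of each other and of $\mathcal F_m$. Let $\mathcal G_j$ be generated by $\mathcal F_j$ and the first $j$ uniform variables and signs.

Then $s_{j-1}$ is $\mathcal G_{j-1}$-measurable. Given $\mathcal G_{j-1}$, the measure $\mu_j$ still has mean $P_j$, and so $z_j$ has conditional law $\frac12\delta_0+\frac12P_j$. Since $d_j(0)=0$ and $e^x\le1+2x$ on $[0,1]$,

$$\mathbb E\big[e^{d_j(z_j)}\mid\mathcal G_{j-1}\big]\le1+P_jd_j\le e^{P_jd_j}.$$

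Likewise, $e^{-\theta x}\le1-(1-e^{-\theta})x$ on $[0,1]$, and hence

$$\mathbb E\big[e^{-\theta\mu_jq_j}\mid\mathcal G_{j-1}\big]\le e^{-(1-e^{-\theta})P_jq_j}.$$

Iterating these two bounds proves (10).

By Markov's inequality, with probability at least $1-2e^{-t}$ the data satisfy $\mathbb E_\pi e^{L_i}\le e^t$ for $i=1,2$. Fix such data for the rest of the proof. We may assume $R<\infty$. For every probability measure $\nu$ whose density with respect to $\pi$ is bounded above and away from zero, Jensen's inequality gives

$$\mathbb E_\nu L_i\le H(\nu)+t\quad(i=1,2),\qquad H(\nu):=\mathbb E_\nu\log\frac{d\nu}{d\pi}. \tag{11}$$

*Step 3: biasing the signs.* Fix $u\in E$, put $g_j=\chi_j\psi(y_j(z_j))$, and define

$$\frac{d\nu}{d\pi}=\prod_{j=1}^m\big(1+\tfrac12\varepsilon_jg_j\big).$$

The variable $g_j$ depends only on $z_1,\dots,z_j$ and $\varepsilon_1,\dots,\varepsilon_{j-1}$. Summing out the signs in reverse order shows that $\nu$ is a probability measure with the following properties.

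- The vector $z_j$ has law $\kappa_j$ and is independent of the earlier pairs $(z_i,\varepsilon_i)$.
- Given all of $z_1,\dots,z_m$ and the earlier signs, $\varepsilon_j$ has mean $g_j/2$.

Since $\log(1+x)\le x$, we have

$$H(\nu)\le\tfrac14\,\mathbb E_\nu\sum_jg_j^2. \tag{12}$$

Average (9) under $\nu$, first over the signs with all $z_j$ fixed. This is a finite sum, so no integrability of $y_j$ is needed. The $j$-th term of the first sum becomes the average of $\frac12g_jy_j(z_j)$, which is at least $\frac12g_j^2$. Now average over the $z_j$ and apply (11) and (12). We obtain

$$\tfrac12\,\mathbb E_\nu\sum_jg_j^2+\mathbb E_\nu\sum_j(1-\chi_j)\le R+t+\tfrac14\,\mathbb E_\nu\sum_jg_j^2.$$

Write $\Gamma=R+t$. Absorbing the last term and using $\psi(y_j(z_j))^2\le g_j^2+(1-\chi_j)$, we find

$$H(\nu)\le\Gamma,\qquad\mathbb E_\nu\sum_j\psi(y_j(z_j))^2\le4\Gamma.$$

Under $\nu$, the vector $z_j$ is independent of the function $y_j$ and has law $\kappa_j$. Therefore

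$$\mathbb E_\nu\sum_j\mu_j\psi(y_j)^2+\mathbb E_\nu\sum_jP_j\psi(y_j)^2\le16\Gamma. \tag{13}$$

*Step 4: comparison.* Apply (11) to $L_2$. Since $t\le\Gamma$ and $1-e^{-\theta}\ge\theta(1-\theta/2)$, this gives

$$\mathbb E_\nu\sum_j\mu_jq_j\ge(1-\theta/2)\,\mathbb E_\nu\sum_jP_jq_j-2\Gamma/\theta. \tag{14}$$

The function $|\psi|$ is even and subadditive. For $0<\alpha<1$ and real $x,x'$ it follows that

$$\psi(x)^2\ge(1-\alpha)\psi(x')^2-\alpha^{-1}\psi(x-x')^2.$$

Using this in both directions, we get the pointwise bounds

$$f_u\ge(1-\alpha)q_j-\alpha^{-1}\psi(y_j)^2,\qquad q_j\ge(1-\alpha)f_u-\alpha^{-1}\psi(y_j)^2.$$

Integrate the first against $\mu_j$ and the second against $P_j$, sum over $j$, and average under $\nu$. Together with (13) and (14), this yields

$$\sum_j\mu_jf_u\ge(1-\alpha)^2(1-\theta/2)\sum_jP_jf_u-\frac{16\Gamma}\alpha-\frac{2\Gamma}\theta.$$

The choice $\alpha=\theta/4$ proves the inequality. It holds for all $u\in E$, because the event of Step 2 does not depend on $u$. ☐

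### B. Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* We may assume $W<\infty$. The seminorm $h(s)=\sup_{u\in E}|\langle s,u\rangle|$ is Lipschitz with constant $L=\sup_{u\in E}\|u\|_2$. Define $U_m=h$ and

$$U_{j-1}(s)=\sup_{P\in\mathcal P}\int\frac{U_j(s+a)+U_j(s-a)}2\,dP(a). \tag{15}$$

Jensen's inequality, applied to an independent sequence with law $P\in\mathcal P$, gives $Ph\le\sqrt m\,W$. By backward induction,

$$0\le U_j(s)\le h(s)+(m-j)\sqrt m\,W,$$

and each $U_j$ is convex and $L$-Lipschitz. Convexity gives $D_j\ge0$. Hence $P_jd_j(s,\cdot)\le P_jD_j(s,\cdot)\le U_{j-1}(s)-U_j(s)$, and so $R\le U_0(0)$ almost surely.

Next we show that $U_0(0)\le\sqrt m\,W$. Given $\alpha>0$, partition $\mathbb R^N$ into countably many cubes of diameter at most $\alpha$. For each $j$ and each cube, choose a law that is within $\alpha$ of the supremum in (15) at one point of the cube. It is then within $(1+2L)\alpha$ of the supremum on the whole cube.

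Draw $z_j$ from the law assigned to the cube containing $\sum_{i<j}\varepsilon_iz_i$. This defines a $\mathcal P$-walk with

$$\mathbb E\,h\Big(\sum_j\varepsilon_jz_j\Big)\ge U_0(0)-m(1+2L)\alpha.$$

Letting $\alpha\to0$ proves the claim. Proposition 10 now gives (4).

Take $\theta=1/2$. The right side of (4) is then at least

$$\tfrac12\xi^2Qm-132\big(\xi\sqrt m\,W+\xi^2t\big).$$

The left side is at most $\xi\sum_j|\langle\phi_j,u\rangle|$, so the Cauchy–Schwarz inequality gives (5). For the last assertion take $t=Qm/1056$. The displayed quantity is then at least $\xi^2Qm/4$, and the left side of (4) is at most $\sum_j\langle\phi_j,u\rangle^2$. ☐

*Proof of Proposition 3.* We adapt the bisection example familiar from online learning. Let $N=2^m$ and index the coordinates by $\mathbb Z/N\mathbb Z$. Let $E$ consist of the indicator vectors $u_x$ of the arcs $\{x,\dots,x+N/2-1\}$. Let $\mathcal P$ consist of the uniform laws on the pairs of basis vectors $\{e_i,e_{i+N/2}\}$. Each arc contains exactly one point of each pair, so $Q_1(E,\mathcal P)=1/2$.

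Fix the samples and sort them by their coordinate index. Each sum $\sum_j\varepsilon_j\langle\phi_j,u_x\rangle$ is a signed combination of at most three initial partial sums of the sorted signs. By Doob's inequality, the largest partial sum in absolute value has expectation at most $2\sqrt m$. This gives the bound $6$.

For the last assertion we maintain an arc $\{y+1,\dots,y+2l\}$ of indices $x$ for which $u_x$ is orthogonal to all samples so far. Initially it is the whole circle. Draw the next sample from the pair with $i=y+l$. If the sample is $e_i$, the second half of the arc survives. If it is $e_{i+N/2}$, the first half survives. After $m$ steps one index remains. ☐

### C. Proof of Theorem 5

We use Proposition 10 directly, because the truncation in $d_j$ lets us work with only two moments. For $\beta>0$ and a Hermitian $d\times d$ matrix $S$, let

$$V(S)=\min_{\lambda>\lambda_{\max}(S)}\big[\lambda+\beta^2\operatorname{tr}(\lambda I-S)^{-1}\big].$$

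This is the barrier potential of Batson, Spielman and Srivastava [23], in the regularized form associated with [24]. Barriers were applied to random sums in [25]. The function $V$ is upper semicontinuous, hence Borel, and

$$V(S)\ge\lambda_{\max}(S),\qquad V(0)=2\beta\sqrt d.$$

**Lemma 11.** *Let $A$ be a random Hermitian $d\times d$ matrix with $\mathbb E|x^*Ay|^2\le\sigma^2$ for all unit vectors $x,y$. For fixed $S$, put $D=\frac12\big(V(S+A)+V(S-A)\big)-V(S)$. Then, for all $B,\xi>0$,*

$$\mathbb E\min\{B\max\{D,0\},\xi\}\le\sigma^2\Big(\frac{2B\sqrt d}{\beta}+\frac{2\xi d}{\beta^2}\Big).$$

*If $S$ and $A$ are real, the hypothesis is needed only for real $x,y$.*

*Proof.* Let $\lambda$ attain the minimum for $S$. Put $J=(\lambda I-S)^{-1}$, and denote its eigenvalues by $\omega_i>0$. Stationarity in $\lambda$ gives $\beta^2\operatorname{tr}J^2=1$, and hence $\operatorname{tr}J\le\sqrt d/\beta$.

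Set $F=J^{1/2}AJ^{1/2}$. In an eigenbasis of $J$,

$$\mathbb E\|F\|_2^2=\sum_{i,l}\omega_i\omega_l\,\mathbb E|A_{il}|^2\le\frac{\sigma^2d}{\beta^2},\qquad \beta^2\,\mathbb E\operatorname{tr}(JF^2)=\beta^2\sum_{i,l}\omega_i^2\omega_l\,\mathbb E|A_{il}|^2\le\frac{\sigma^2\sqrt d}\beta. \tag{16}$$

Suppose that $\|F\|_2^2\le1/2$. Then both matrices $\lambda I-S\mp A$ are positive definite, with inverses $J^{1/2}(I\mp F)^{-1}J^{1/2}$. Moreover,

$$\tfrac12\big[(I-F)^{-1}+(I+F)^{-1}\big]=(I-F^2)^{-1}\preceq I+2F^2.$$

Using the same $\lambda$ to bound $V(S\pm A)$, we get $D\le2\beta^2\operatorname{tr}(JF^2)$.

If instead $\|F\|_2^2>1/2$, then $\xi\le2\xi\|F\|_2^2$. So in both cases

$$\min\{B\max\{D,0\},\xi\}\le2B\beta^2\operatorname{tr}(JF^2)+2\xi\|F\|_2^2,$$

and (16) finishes the proof. ☐

Now let $d=n_1+n_2$, and for $S\in\mathbb M$ write

$$\tilde S=\begin{pmatrix}0&S\\S^*&0\end{pmatrix},\qquad\text{so that }\lambda_{\max}(\tilde S)=\|S\|_\infty.$$

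For unit vectors $x=(x_1,x_2)$ and $y=(y_1,y_2)$, the $L_2(P_j)$-norm of $x^*\tilde Ay$ is at most

$$K_j\big(\|x_1\|_2\|y_2\|_2+\|x_2\|_2\|y_1\|_2\big)\le K_j.$$

Apply Proposition 10 with $E=T_{\rho,r}$, $\theta=1/2$, $t=Qm/1056$, and

$$U_0(S)=\dots=U_m(S)=B\,V(\tilde S),\qquad B=2\sqrt r/\rho,\qquad\beta=K\sqrt m.$$

Condition (7) holds because $\langle S,Y\rangle\le B\|S\|_\infty$ for $Y\in T_{\rho,r}$.

Consider an outcome that lies in the event of Proposition 10 and satisfies (6). By Lemma 11,

$$R\le2B\beta\sqrt d+K^2m\Big(\frac{2B\sqrt d}\beta+\frac{2\xi d}{\beta^2}\Big)=4BK\sqrt{dm}+2\xi d.$$

Testing (6) on $Y=e_1e_1^*\in T_{\rho,r}$ and using Markov's inequality gives $\xi^2Q\le K^2$. The assumption on $m$ therefore also implies $m\ge Cn/Q$. For large enough $C$ we conclude that $R\le\xi Qm/1056$. Hence every $Y\in T_{\rho,r}$ satisfies

$$\|\mathcal A(Y)\|_2^2\ge\tfrac12\xi^2Qm-132(\xi R+\xi^2t)\ge\tfrac14\xi^2Qm.$$

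Theorem 9 completes the proof. ☐

## IV. Proofs of Theorems 6, 7 and 8

### A. Bounds for Theorem 6

It suffices to verify (6) almost surely. Fix $Y\in T_{\rho,r}$ and put $Z=\langle A_j,Y\rangle$. All expectations in this subsection are conditional on $\mathcal F_{j-1}$. As in [1], [3], we use the Paley–Zygmund inequality

$$\mathbb P\{Z^2\ge\tfrac12\mathbb EZ^2\}\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}. \tag{17}$$

*Case (a).* Martingale differences are orthogonal, so $\mathbb EZ^2=1$ and $K_j=1$. Let $M$ be a partial sum of $Z$, and let $y\zeta$ be the next term, where $y$ is an entry of $Y$ and $\zeta$ is the corresponding entry of $A_j$. We have $\mathbb EM^2\le1$, $|y|\le1$ and $\Lambda\ge1$. Thus

$$\mathbb E(M+y\zeta)^4\le\mathbb EM^4+6y^2+4|y|^3\Lambda^{3/4}+y^4\Lambda\le\mathbb EM^4+11\Lambda y^2.$$

It follows that $\mathbb EZ^4\le11\Lambda$. So (6) holds with $K=1$, $\xi=1/\sqrt2$ and $Q=1/(44\Lambda)$.

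*Case (b).* For a standard complex Gaussian vector $g$, Wick's formula expresses $\mathbb E(g^*Yg)^p$ as a sum over the permutations of $p$ points. Each cycle of length $l$ contributes a factor $\operatorname{tr}Y^l$. With $v=(\operatorname{tr}Y)^2+\|Y\|_2^2$ we have $|\operatorname{tr}Y^l|\le v^{l/2}$. Therefore

$$\mathbb E(g^*Yg)^2=v,\qquad\mathbb E(g^*Yg)^4\le24v^2. \tag{18}$$

Apply this to $\Sigma_j^{1/2}Y\Sigma_j^{1/2}$, whose Frobenius norm is at least $1$. By (17) we may take $\xi=1/\sqrt2$ and $Q=1/96$. The Cauchy–Schwarz inequality gives $K_j^2\le2\Lambda^2$.

*Case (c).* For a uniformly distributed unit vector $w$,

$$\mathbb E(w^*Yw)^p=\frac{\mathbb E(g^*Yg)^p}{n(n+1)\cdots(n+p-1)}.$$

By (18), an exact design therefore has $\mathbb EZ^2=v$ and $\mathbb EZ^4\le24v^2$.

The accuracy in (c) is $\delta=B^{-4}$. Since $(w_jw_j^*)^{\otimes4}$ is supported on the symmetric subspace, the inequalities

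$$(1-\delta)\Pi_p/N_p\preceq\mathbb E(w_jw_j^*)^{\otimes p}\preceq(1+\delta)\Pi_p/N_p$$

hold for $p=4$. A partial trace gives them for $p=2$. Using $\|Y^{\otimes p}\|_1\le B^p$, $B^2\ge4$ and $v\ge1$, we get

$$\mathbb EZ^2\ge v-2\delta B^2\ge v/2,\qquad\mathbb EZ^4\le24v^2+24\delta B^4\le48v^2.$$

So we may take $\xi=1/2$ and $Q=1/768$. Finally, testing the upper bound for $p=2$ on $xx^*\otimes yy^*$ gives

$$\mathbb E|x^*A_jy|^2\le(1+\delta)(1+|x^*y|^2)\le4.$$

In all three cases Theorem 5 applies. ☐

### B. Bounds for Theorem 7

Let $\mathcal T$ be the map $Z\mapsto\mathbb E\,G^{\otimes4}Z(G^*)^{\otimes4}$, and let $\mathcal T_0$ be its Haar counterpart. Invariance of Haar measure gives $\mathcal T\mathcal T_0=\mathcal T_0\mathcal T=\mathcal T_0^2=\mathcal T_0$. Hence $\mathcal T^k-\mathcal T_0=(\mathcal T-\mathcal T_0)^k$. With $\mathcal F_j$ generated by $G_1,\dots,G_j$, it follows that

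$$\big\|\mathbb E[(w_{j+k}w_{j+k}^*)^{\otimes4}\mid\mathcal F_j]-\Pi_4/N_4\big\|_2\le(1-\gamma)^k\le\frac{\rho^4}{16n^6}\le\frac{\rho^4}{16r^2N_4}.$$

Put $\ell=\lfloor m/k\rfloor-1$. For each $0\le i<k$, the subsequence $w_{i+k},w_{i+2k},\dots,w_{i+\ell k}$ satisfies the hypothesis of case (c). By Theorem 5, except with probability $2e^{-c\ell}$, it contributes at least $c\ell$ to $\|\mathcal A(Y)\|_2^2$ for all $Y\in T_{\rho,r}$.

By Markov's inequality, at least half of these $k$ disjoint subsequences do so, except with probability $4e^{-c\ell}$. Then $\|\mathcal A(Y)\|_2^2\ge ck\ell/2$ on $T_{\rho,r}$. Since $\ell\ge m/(2k)$, Theorem 9 gives the claim. ☐

### C. Bounds for Theorem 8

Let $\mathcal P$ be the family of all laws satisfying the two hypotheses. Let $E$ be the set of unit vectors $u$ with $\|u_S\|_2>\rho r^{-1/2}\|u_{S^c}\|_1$ for some $|S|\le r$. Every such vector has $\|u\|_1\le2\sqrt r/\rho$.

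For a $\mathcal P$-walk put $h=m^{-1/2}\sum_j\varepsilon_jz_j$, and let $p=2\lceil\log(eN/r)\rceil$. Fix a coordinate, and expand an even power, of order at most $p$, of its $j$-th partial sum in the last increment. Odd powers of the increment have conditional mean zero. The conditional means of its even powers are bounded by the moments of $N(0,K^2)$. By induction on $j$, the even moments of the partial sum up to order $p$ are at most those of $N(0,jK^2)$. In particular, $\mathbb E|h_i|^p\le(K\sqrt p)^p$ for every $i$.

Let $h'$ keep the $r$ largest coordinates of $h$ in absolute value. Then $\|h-h'\|_\infty\le\|h'\|_2/\sqrt r$, so for $u\in E$,

$$|\langle h,u\rangle|\le\|h'\|_2+\|h-h'\|_\infty\|u\|_1\le\frac3\rho\|h'\|_2\le\frac3\rho\,r^{1/2-1/p}\|h\|_p.$$

Taking expectations, we obtain

$$W_m(E,\mathcal P)\le\frac3\rho\sqrt r\,(N/r)^{1/p}K\sqrt p\le\frac{CK}\rho\sqrt{r\log(eN/r)}.$$

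Theorem 2 gives $\|\Phi u\|_2\ge\frac12\xi\sqrt{Qm}$ on $E$ with the stated probability. This proves the asserted inequality for multiples of elements of $E$. For every other $x$ it holds by the definition of $E$. ☐
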